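# A Short Convergence Proof for the SMART Image Reconstruction Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The simultaneous multiplicative algebraic reconstruction technique (SMART) minimizes $\alpha\mathrm{KL}(Px,y)+(1-\alpha)\mathrm{KL}(x,p)$ over $x\ge0$. Here KL is the Kullback–Leibler distance, $0\le\alpha\le1$, the vectors $y$, $p$ and the starting point are positive, and $P$ is nonnegative with unit column sums and no zero row. We give a short proof of Byrne's convergence theorem for this algorithm.**

**When one step of the iteration is divided by another, the data cancel. The arithmetic–geometric mean inequality, applied to the quotient, gives convergence in a few lines, without reference to the functional or its minimizers. The limit is identified afterwards. One argument covers the consistent, inconsistent and regularized cases. Byrne's full-rank assumption is used only for uniqueness of the minimizer in the unregularized inconsistent case.**

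## I. Introduction and Background

In [1], Darroch and Ratcliff prove that generalized iterative scaling converges when its linear constraints are consistent. In [2], Byrne studies the same iteration, under the name SMART, for a system $y=Px$ that may have no nonnegative solution, and adds a regularized version. His main result [2, Theorem 2] establishes convergence in every case and describes the limit. The proof uses alternating minimization over two sets of $I\times J$ arrays and six lemmas, and it treats three cases separately.

Later treatments are shorter. In [3, Section 10], Byrne and Lee handle the unregularized iteration with two Pythagorean identities and the inequality $\mathrm{KL}(Px,Pz)\le\mathrm{KL}(x,z)$. That inequality also makes SMART a Bregman gradient method, to which the descent estimates of [4]–[6] apply. In [7, Section 3.2], Holmes treats Tyler's iteration, a relative of iterative scaling whose target may be infeasible, by starting from the optimality conditions at a minimizer.

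In the inconsistent case, all of these arguments obtain convergence from the minimization problem. We obtain it by comparing the iterates with one another. The limit turns out to be the point with the largest sum of entries in the closure of $\{x^1,x^2,\dots\}$. Once the sequence is known to converge, its optimality can be read from the iteration formula.

We have not seen this convergence argument (Lemmas 1 and 2) elsewhere, but several of the tools we use are borrowed. The mean inequality is used in [1] and in [2, Lemma 8] to bound the sum of the entries of an iterate. Proving convergence from a decreasing KL distance to a cluster point, and recovering the Kuhn–Tucker conditions from a convergent multiplicative iteration, are familiar from work on the EM algorithm [8], [9]. Lemma 4 is a Pythagorean identity of Csiszár's type [10], proved by the telescoping argument of [2], [3]. Writing a penalty as additional equations is a standard device in ridge regression [11]. No result of these papers is assumed below.

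## II. The Reconstruction Problem

For nonnegative vectors $a$ and $c$, let $a_+=\sum_n a_n$ and

$$\mathrm{KL}(a,c)=\sum_n\big[a_n\log(a_n/c_n)+c_n-a_n\big].$$

A term with $a_n=0$ equals $c_n$, and a term with $a_n>0=c_n$ equals $+\infty$. For fixed $a$, the function $\mathrm{KL}(a,\cdot)$ is continuous from the nonnegative orthant to $[0,+\infty]$ and vanishes only at $a$. This is seen term by term, using $\log t\le t-1$, with equality only at $t=1$. The support of $a$ is the set of $n$ with $a_n>0$.

Throughout, $P$ is a nonnegative $I\times J$ matrix whose columns each sum to one, so that $(Px)_+=x_+$. The prior estimate $p$ and the starting point $x^0$ are positive. We take $y>0$ and assume that $P$ has no zero row; the logarithms in the iteration [2, eq. (11)] require both conditions.

For $0\le\alpha\le1$, the problem is to minimize

$$G(x)=\alpha\mathrm{KL}(Px,y)+(1-\alpha)\mathrm{KL}(x,p)\tag{1}$$

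over $x\ge0$. The SMART iteration is

$$x_j^{m+1}=(x_j^m)^\alpha\,p_j^{1-\alpha}\prod_i\left(\frac{y_i}{(Px^m)_i}\right)^{\alpha P_{ij}}.\tag{2}$$

For $\alpha=1$ it reads

$$x_j^{m+1}=x_j^m\prod_i\left(\frac{y_i}{(Px^m)_i}\right)^{P_{ij}}.\tag{3}$$

By induction, all $x^m$ and $Px^m$ are positive.

We say that $P$ has the *full-rank property* if every matrix formed from a nonempty subset of its columns has full rank. This is a standing assumption in [2]. We use it only in Proposition 1.

## III. Regularizing by Adding Equations

The iteration (2) is an instance of (3). For $0\le\alpha<1$, let $E$ be the $J\times J$ identity matrix and put

$$\tilde P=\begin{pmatrix}\alpha P\\(1-\alpha)E\end{pmatrix},\qquad \tilde y=\begin{pmatrix}\alpha y\\(1-\alpha)p\end{pmatrix},\tag{4}$$

omitting the upper blocks if $\alpha=0$. Then $\tilde y>0$, and $\tilde P$ is nonnegative with unit column sums and no zero row.

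When (3) is written for this pair, the lower block contributes the factor $(p_j/x_j^m)^{1-\alpha}$, and we obtain (2). Moreover, $\mathrm{KL}(\tilde Px,\tilde y)=G(x)$, and $\tilde P$ is one-to-one. It therefore suffices to study (3), provided that we do so without the full-rank property.

## IV. Convergence of the Iterative Method

Let $\{x^m\}$ be generated by (3), and let $C$ be the closure of the set $\{x^1,x^2,\dots\}$.

*Lemma 1:* For every $z\in C$ and every $m\ge0$,

$$\sum_j z_j\,\frac{x_j^m}{x_j^{m+1}}\le x_+^m.\tag{5}$$

*Proof:* By continuity, we may take $z=x^{n+1}$ with $n\ge0$. Divide step $n$ of (3) by step $m$. The data $y$ cancel, and the arithmetic–geometric mean inequality with weights $P_{1j},\dots,P_{Ij}$ gives

$$x_j^{n+1}\frac{x_j^m}{x_j^{m+1}}=x_j^n\prod_i\left(\frac{(Px^m)_i}{(Px^n)_i}\right)^{P_{ij}}\le\sum_iP_{ij}x_j^n\,\frac{(Px^m)_i}{(Px^n)_i}.$$

The sum over $j$ of the right side is $\sum_i(Px^m)_i=x_+^m$. ∎

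*Lemma 2:* The sequence $\{x^m\}$ converges.

*Proof:* By (5) with $m=0$, the closed set $C$ is bounded. Choose $z\in C$ with $z_+$ as large as possible. The definition of KL gives

$$\mathrm{KL}(z,x^{m+1})-\mathrm{KL}(z,x^m)=\sum_jz_j\log\frac{x_j^m}{x_j^{m+1}}+x_+^{m+1}-x_+^m.\tag{6}$$

By $\log t\le t-1$ and (5), the sum over $j$ is at most $x_+^m-z_+$. Hence (6) is at most $x_+^{m+1}-z_+\le0$, and $\mathrm{KL}(z,x^m)$ is nonincreasing. Its infimum is zero, because $z$ lies in the closure of the iterates. Every cluster point $c$ of the bounded sequence $\{x^m\}$ therefore has $\mathrm{KL}(z,c)=0$, so $x^m\to z$. ∎

## V. The Limit of the Iterative Method

Write $x^\infty=\lim x^m$ and $b=Px^\infty$. Taking logarithms in (3), we have, as $m\to\infty$,

$$\log\frac{x_j^m}{x_j^{m+1}}=\sum_iP_{ij}\log\frac{(Px^m)_i}{y_i}\;\longrightarrow\;g_j:=\sum_iP_{ij}\log\frac{b_i}{y_i}.\tag{7}$$

Terms with $P_{ij}=0$ are omitted, and for the moment we allow $g_j=-\infty$. If $g_j<0$, then $x_j^m$ eventually grows at least geometrically, contrary to Lemma 2. If $x_j^\infty>0$, the left side of (7) tends to zero. Thus

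$$g_j\ge0\ \text{ for all } j,\qquad g_j=0\ \text{ whenever } x_j^\infty>0.\tag{8}$$

In particular $b>0$: since $P$ has no zero row, $b_i=0$ would make some $g_j=-\infty$.

*Lemma 3:* The set of nonnegative minimizers of $\mathrm{KL}(Px,y)$ is $M=\{x\ge0: Px=b\}$.

*Proof:* For $x\ge0$, split $\log((Px)_i/y_i)$ into $\log((Px)_i/b_i)+\log(b_i/y_i)$ in each term with $(Px)_i>0$. This gives

$$\mathrm{KL}(Px,y)=(y_+-b_+)+\mathrm{KL}(Px,b)+\sum_jg_jx_j.$$

By (8), the last two terms are nonnegative and both vanish at $x^\infty$. So $x^\infty$ is a minimizer, and every minimizer has $Px=b$. Conversely, every point of $M$ gives the same value as $x^\infty$. ∎

*Lemma 4:* For every $x\in M$,

$$\mathrm{KL}(x,x^0)-\mathrm{KL}(x^\infty,x^0)=\mathrm{KL}(x,x^\infty).\tag{9}$$

Consequently, $x^\infty$ is the only minimizer of $\mathrm{KL}(x,x^0)$ over $M$, and its support contains that of every $x\in M$.

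*Proof:* The identity (6) holds for every $z\ge0$. By the first equality in (7), its right side depends on $z$ only through $Pz$. Since $Px=Px^\infty$, the difference $\mathrm{KL}(x,x^m)-\mathrm{KL}(x^\infty,x^m)$ is independent of $m$. Equating its value at $m=0$ with its limit gives (9).

The right side of (9) is positive unless $x=x^\infty$, which proves the first consequence. The left side is finite because $x^0>0$, which proves the second. ∎

*Proposition 1:* If $P$ has the full-rank property and $y=Px$ has no nonnegative solution, then $M=\{x^\infty\}$, and $x^\infty$ has at most $I-1$ positive entries.

*Proof:* Let $S$ be the support of $x^\infty$, which is nonempty because $b>0$. Let $Q$ consist of the columns of $P$ indexed by $S$. The vector $v$ with $v_i=\log(b_i/y_i)$ is nonzero because $b\ne y$, and $Q^Tv=0$ by (8). So the rank of $Q$ is less than $I$.

That rank equals $\min(I,|S|)$. Hence $|S|<I$ and $Q$ is one-to-one. By Lemma 4, each $x\in M$ vanishes off $S$, so it is determined by $Px=b$. ∎

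Together these statements give all of [2, Theorem 2].

*Theorem 1:* Let $I$ and $J$ be arbitrary, and let $P$ be nonnegative with unit column sums and no zero row. Let $y$, $p$ and $x^0$ be positive, and let $0\le\alpha\le1$. Then the iterates (2) converge to a minimizer $x^\infty$ of $G$ over $x\ge0$. Furthermore:

1. If $\alpha<1$, then $G$ has no other minimizer.
2. If $\alpha=1$, then among the nonnegative minimizers of $\mathrm{KL}(Px,y)$, the vector $x^\infty$ alone minimizes $\mathrm{KL}(x,x^0)$, and its support contains the supports of all the others. When $y=Px$ has nonnegative solutions, these minimizers are exactly those solutions; in particular, $Px^\infty=y$.
3. If $\alpha=1$, the system $y=Px$ has no nonnegative solution, and $P$ has the full-rank property, then $\mathrm{KL}(Px,y)$ has no other nonnegative minimizer, and $x^\infty$ has at most $I-1$ positive entries.

*Proof:* For $\alpha=1$, use Lemmas 2–4 and Proposition 1, noting that $\mathrm{KL}(Px,y)=0$ exactly when $Px=y$. For $\alpha<1$, apply Lemmas 2 and 3 to the pair (4). The set $M$ is then a single point, since $\tilde P$ is one-to-one. ∎

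## VI. Comparing the Proofs

The proofs in [2] and [3] establish two Pythagorean identities for $I\times J$ arrays and the inequality $\mathrm{KL}(Px,Pz)\le\mathrm{KL}(x,z)$. They then show that the functional decreases and that cluster points are fixed points of the iteration. The Bregman gradient approach [4]–[6] avoids the arrays, but keeps the inequality and the descent estimate, and uses a three-point identity. Our convergence proof needs none of these steps.

The fixed-point step also requires the iteration to be defined at a cluster point $x^*$, which fails if some $(Px^*)_i=0$. For this reason it is suggested in [3] that all entries of $P$ be taken positive. Here $P$ may have zero entries, and $Px^\infty>0$ is a conclusion.

The argument closest to ours is that of Holmes [7]. Transcribed to SMART, it would first produce a minimizer $\hat x$. It would then prove $P\hat x>0$ by an infinite-slope argument and derive the optimality conditions by differentiation. These preparations allow the mean inequality of [1] to be applied with $P\hat x$ in place of $y$. Lemma 1 applies it with $Px^m$ in place of $y$, which requires no preparation. The existence of a minimizer, the positivity of $b$ and the Kuhn–Tucker conditions (8) then follow from convergence, and the functional is never differentiated.

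The descent approach does give an $O(1/m)$ bound on the error in the functional [4], [6]. That bound is not part of Byrne's theorem, and we have not derived it.

## VII. Summary and Conclusions

We have proved Byrne's theorem on SMART in full, under its original hypotheses. Convergence rests on the single inequality (5), which does not involve the data and so makes no distinction between consistent and inconsistent systems. The regularized algorithm is the unregularized one applied to a larger system. The normalization $p_+=y_+$ imposed in [2] is not needed, and the full-rank property enters only in part 3 of the theorem.

## References

[1] J. N. Darroch and D. Ratcliff, "Generalized iterative scaling for log-linear models," *Ann. Math. Statist.*, vol. 43, no. 5, pp. 1470–1480, 1972.

[2] C. L. Byrne, "Iterative image reconstruction algorithms based on cross-entropy minimization," *IEEE Trans. Image Processing*, vol. 2, no. 1, pp. 96–103, 1993; erratum and addendum, vol. 4, no. 2, 1995.

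[3] C. L. Byrne and J. S. Lee, "Alternating minimization, proximal minimization and optimization transfer are equivalent," arXiv:1512.03034, 2015.

[4] S. Petra, C. Schnörr, F. Becker, and F. Lenzen, "B-SMART: Bregman-based first-order algorithms for non-negative compressed sensing problems," in *Proc. Scale Space and Variational Methods in Computer Vision*, 2013.

[5] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Math. Oper. Res.*, vol. 42, no. 2, pp. 330–348, 2017.

[6] M. Raus, Y. Elshiaty, and S. Petra, "Accelerated Bregman divergence optimization with SMART: An information geometric point of view," arXiv:2401.05196, 2024.

[7] M. H. Holmes, "Scale-invariant solutions of overdetermined linear systems," arXiv:2612.48639.

[8] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statist. Decisions*, suppl. issue no. 1, pp. 205–237, 1984.

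[9] Y. Vardi, L. A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, vol. 80, pp. 8–37, 1985.

[10] I. Csiszár, "$I$-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, no. 1, pp. 146–158, 1975.

[11] D. W. Marquardt, "Generalized inverses, ridge regression, biased linear estimation, and nonlinear estimation," *Technometrics*, vol. 12, no. 3, pp. 591–612, 1970.
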